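# A Short Proof of Resilient Quantized Consensus in Multi-Hop Relay Networks, with Corrected Graph Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Ishii stated necessary and sufficient graph conditions for a randomized multi-hop algorithm to reach integer consensus despite malicious or Byzantine agents. We give a short analysis based on one event: for a while, all normal agents round in the same direction. It proves their Byzantine condition sufficient under asynchronous updates and bounded delays. It also proves their condition for at most $f$ malicious agents sufficient under synchronous or randomized updates without delays, provided the malicious states are sequences fixed in advance. Counterexamples show that this proviso cannot be dropped and that neither condition is necessary in general. In both settings we prove exact conditions for every number of hops. They coincide with the original conditions for one hop and for unbounded relaying.

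## I. Introduction

A network under attack may need its normal agents to agree while other agents transmit false data. A *malicious* agent gives all its neighbors the same data, whereas a *Byzantine* agent may tell each something different. Mean subsequence reduced (MSR) algorithms defend against both by discarding extreme values before averaging. For real states, they have been analyzed with one-hop communication [3], [4] and with relays [5]–[7].

This note concerns integer states. Dibaji, Ishii, and Tempo [2] combined one-hop MSR with random rounding. Yuan and Ishii [1] extended this to the quantized multi-hop weighted MSR (QMW-MSR) algorithm and stated four theorems about it. These two papers contain the only earlier proofs we know. Both invoke a convergence criterion from [8], pass to the limits of the largest and smallest normal states, and try to shrink the two extreme groups together. That step fails when the limits differ by one, because an agent leaving one group joins the other.

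We shrink only one group. Call a set *closed* if its normal members can discard everything coming from outside. The graph condition prevents both extreme groups from containing a closed set. If the top group contains none, rounding down empties it. Otherwise, rounding up empties the bottom group. This needs no limiting values, convergence criterion, or matrix model, and a single lemma on trimming gives safety, progress, and necessity.

Several ingredients come from earlier work.

- The choice of one side parallels the propagation lemma of Vaidya, Tseng, and Liang [4, Lemma 2].
- Waiting for all coins to agree goes back to Ben-Or [9].
- Closed sets adapt the non-reachable sets of [3] and resemble the cohesive sets of [10]. Freezing two groups is the standard necessity argument [3], [4].
- Message covers are due to Su and Vaidya [5], whose Condition NC is our condition (B) in the $f$-total model. Our condition (M) is a bounded-hop relative of the conditions in [11].

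**Table I. Status of the graph conditions in [1], for $n$ nodes and $l$ hops.**

| Theorem of [1] | Sufficiency | Necessity | Proved here for all $l$ |
|---|---|---|---|
| 1, 2: malicious, no delays | Proved for states fixed in advance; false under state feedback | Proved for $l=1$ and $l\ge n-1$; false for $l=2$ | (M) is exact for states fixed in advance |
| 3: malicious, delays | Proved | As above, in the $f$-total model | (M) is necessary and (B) is sufficient |
| 4: Byzantine | Proved | Proved for $l\le3$ and $l\ge n-1$; false for $l=4$ | (B) is exact |

Table I lists our contributions. We do not prove the equivalences of [1] word for word, because they are false. We prove each sufficiency claim, with the stated proviso in the first row, and correct the necessity claims. Our theorems carry the same numbers as their counterparts in [1].

Section II gives the model and Section III the graph conditions. Sections IV and V contain the proofs. Section VI gives the counterexamples, and Section VII concludes. Neither the examples nor the Appendix is used in proving Theorems 1–4.

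## II. Preliminaries and Problem Formulation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph on $n$ nodes, divided into normal nodes $\mathcal N\neq\emptyset$ and adversaries $\mathcal A$. A *path* has distinct nodes and between $1$ and $l$ hops. A family of paths ending at $i$ is *$r$-coverable* if some set of at most $r$ nodes, not containing $i$, meets all of them. Paths ending at $i$ are *independent* if any two share only $i$.

### A. Quantized Update Rule

All states and transmitted values are integers. When a normal node $i$ updates at time $k$, it has one value for each path ending at $i$. The QMW-MSR algorithm [1] has three steps.

1. List the values above $x_i[k]$ in decreasing order. Discard the longest initial segment whose paths are $f$-coverable.
2. Do the same with the values below $x_i[k]$, listed in increasing order.
3. Let $y_i[k]$ be the mean of $x_i[k]$ and the remaining values. Using a fresh coin, set $x_i[k+1]=\lfloor y_i[k]\rfloor$ with probability $\lceil y_i[k]\rceil-y_i[k]$, and $x_i[k+1]=\lceil y_i[k]\rceil$ otherwise.

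A node that does not update keeps its state. There are three schedules.

- *Synchronous:* every normal node updates at every step.
- *Deterministic:* every normal node updates at least once in any $\bar k$ consecutive steps.
- *Randomized:* at each step, node $i$ updates independently with probability $p_i>0$.

A path of normal nodes with source $j$ delivers $x_j[k-d]$, where the delay $d\in\{0,\dots,\tau\}$ may vary with the path and the time. The states at times $-\tau,\dots,0$ are arbitrary initial data. "Without delays" means $\tau=0$.

### B. Attack Models

In the *$f$-total* model, $\mathcal A$ is *admissible* if $|\mathcal A|\le f$. In the *$f$-local* model, it is admissible if each normal node can be reached by paths from at most $f$ adversaries. Adversaries can alter the values they send or relay, but not the recorded paths. A missing value is replaced by a fixed default, as in [5].

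A Byzantine node may send different values to different out-neighbors. A malicious node $a$ sends all of them the same state $x_a[k]$ and the same relayed values. These choices may depend on the whole past, including the current states, but not on coins yet to be tossed.

Malicious nodes are *open-loop* if their own states $x_a[0],x_a[1],\dots$ are arbitrary sequences fixed in advance. Their relayed values may still depend on the past. The adversary inputs in [1] are described only as arbitrary. Example 1 shows that Theorems 1 and 2 there fail if this includes state feedback.

### C. Resilient Quantized Consensus

Let $\overline x[k]$ and $\underline x[k]$ be the largest and smallest normal states over the times $k-\tau,\dots,k$. The *width* is $w[k]=\overline x[k]-\underline x[k]$.

**Definition 1.** *Resilient quantized consensus* is achieved if the following hold for all admissible $\mathcal A$, initial data, delays, and allowed adversary behaviors.

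1. *Safety:* the normal states stay in $[\underline x[0],\overline x[0]]$.
2. *Agreement:* almost surely, from some finite random time on, all normal nodes hold one constant value.

## III. Graph Conditions with Multi-Hop Communication

### A. Closed Sets

**Definition 2.** Fix $\mathcal A$. An *entry path* of $W\subseteq\mathcal V$ starts outside $W$, ends in $W$, and has no adversary as an intermediate node. The set $W$ is *closed* if it contains a normal node and, for each normal $i\in W$, the entry paths ending at $i$ are $f$-coverable.

We use two conditions.

**(M)** For every admissible $\mathcal A$, any two closed sets share a node.

**(B)** For every admissible $\mathcal A$, any two closed sets share a normal node.

### B. Robustness and Strict Robustness

We recall the conditions of [1]. Given $\mathcal F\subseteq\mathcal V$, let $\mathcal X_S$ be the set of nodes in $S$ that have $f+1$ independent paths from outside $S$ with no intermediate node in $\mathcal F$.

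**Definition 3.** The graph is *$(f+1,f+1)$-robust with $l$ hops* if, for every admissible $\mathcal F$ and all disjoint nonempty $V_1,V_2\subseteq\mathcal V$,
$$\mathcal X_{V_1}=V_1,\quad\text{or}\quad \mathcal X_{V_2}=V_2,\quad\text{or}\quad |\mathcal X_{V_1}|+|\mathcal X_{V_2}|\ge f+1 .$$
It is *$(f+1)$-strictly robust with $l$ hops* if, for every admissible $\mathcal F$ and all disjoint nonempty $V_1,V_2\subseteq\mathcal V\setminus\mathcal F$, the set $\mathcal X_{V_1}\cup\mathcal X_{V_2}$ computed in $\mathcal G-\mathcal F$ is nonempty.

**Lemma 1.**

(a) In the $f$-total model, $(f+1,f+1)$-robustness with $l$ hops implies (M).

(b) In either model, $(f+1)$-strict robustness with $l$ hops implies (B).

*Proof.* Take $\mathcal F=\mathcal A$, and note that $f+1$ independent paths are not $f$-coverable.

(a) Disjoint closed sets $W_1,W_2$ have $\mathcal X_{W_1},\mathcal X_{W_2}\subseteq\mathcal A$, so all three alternatives fail.

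(b) If closed sets $W_1,W_2$ share no normal node, then the sets $V_c=W_c\cap\mathcal N$ are disjoint and nonempty, and both have $\mathcal X_{V_c}=\emptyset$ in $\mathcal G-\mathcal A$. ∎

The Appendix proves the converse of (a) for $l=1$ and $l\ge n-1$, and the converse of (b) for $l\le 3$ and $l\ge n-1$.

## IV. Synchronous Network

**Theorem 1.** Consider synchronous updates without delays and $f$-total or $f$-local open-loop malicious nodes. Resilient quantized consensus is achieved if and only if (M) holds. In particular, in the $f$-total model it is achieved if $\mathcal G$ is $(f+1,f+1)$-robust with $l$ hops.

The proof uses two lemmas, valid for all the schedules, delays, and attacks of Section II.

**Lemma 2.** Let $\beta\ge\overline x[k]$, and let a normal node $i$ update at time $k$. Then $y_i[k]\le\beta$. Equality holds if and only if $x_i[k]=\beta$ and the paths delivering values below $\beta$ to $i$ are $f$-coverable. The mirror statement holds for lower bounds.

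*Proof.* Values above $\beta$ arrive only on paths containing an adversary, and these paths are $f$-coverable. Such values head the list in step 1, so they are discarded. Hence $y_i[k]\le\beta$, with equality exactly when $x_i[k]=\beta$ and step 2 discards every smaller value. ∎

Rounding respects integer bounds, so $\overline x[k]$ never increases and $\underline x[k]$ never decreases. Thus safety always holds.

Call a step *downward* if every updating normal node takes $\lfloor y_i[k]\rfloor$. Under randomized updates, require also that all normal nodes update. Define *upward* steps with $\lceil y_i[k]\rceil$. By Lemma 2,

$$\text{in a downward step, a normal node below a bound }\beta\ge\overline x[k]\text{ stays below }\beta.\tag{1}$$

**Lemma 3.** Suppose there is a constant $T$ with the following property. Whenever $w[k_0]>0$, one can choose a direction from the history up to $k_0$ so that, if the next $T$ steps have that direction, then $w[k_0+T]<w[k_0]$. Then agreement holds.

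*Proof.* Each $y_i[k]$ is a mean of at most $D$ integers, where $D$ depends only on $\mathcal G$ and $l$. So each of its two roundings has probability at least $1/D$. Given the past, a step therefore has a prescribed direction with probability at least $\varepsilon=D^{-n}\prod_i p_i$, where $p_i=1$ for non-randomized schedules.

Each block of $T$ steps thus lowers a positive width with conditional probability at least $\varepsilon^T$. The width is a nonincreasing integer, so it reaches $0$ within $w[0]\varepsilon^{-T}$ blocks in expectation and stays there. ∎

*Proof of Theorem 1.* (Necessity) Let $W_0,W_1$ be disjoint closed sets. Start the normal nodes of $W_1$ at $1$ and all other normal nodes at $0$. Adversaries in $W_1$ put $1$ in every message they send or relay, and the other adversaries put $0$.

Suppose the normal nodes of $W_c$ currently hold $c$, for $c=0,1$. A path delivers the value sent by its last adversary, or by its source if it has no adversary. If it delivers $1-c$ to a normal $i\in W_c$, that sender lies outside $W_c$, so the path ends with an entry path of $W_c$. Such paths are therefore $f$-coverable, and $i$ keeps $c$ by Lemma 2. By induction, agreement never occurs.

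(Sufficiency) We apply Lemma 3 with $T=2n$. Let $\alpha=\underline x[k_0]<\beta=\overline x[k_0]$. For $k_0\le k<k_0+2n$, put
$$\begin{aligned}
H[k]&=\{i\in\mathcal N:x_i[k_0]=\beta\}\cup\{a\in\mathcal A:x_a[k]\ge\beta\},\\
L[k]&=\{i\in\mathcal N:x_i[k_0]=\alpha\}\cup\{a\in\mathcal A:x_a[k]\le\alpha\}.
\end{aligned}$$
The adversaries are open-loop, so all these sets are determined at time $k_0$. Since $H[k]$ and $L[k]$ are disjoint, (M) shows that one of them contains no closed set. By symmetry, assume that $H[k]$ contains none for at least $n$ of the $2n$ times.

Suppose all $2n$ steps are downward. By (1), the set $Z[k]=\{j\in\mathcal V:x_j[k]\ge\beta\}$ gains no normal node, so $Z[k]\subseteq H[k]$. Hence $Z[k]$ is not closed at any of those $n$ times. If it then still has a normal node, it has one whose entry paths are not $f$-coverable. Each entry path delivers the state of its source, which is below $\beta$. By Lemma 2, this node has $y_i[k]<\beta$, so it rounds down and leaves.

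Thus no normal node holds $\beta$ at time $k_0+2n$, and the width has dropped. The last claim of the theorem follows from Lemma 1(a). ∎

**Remark 1.** The proof in [1] seeks a decrease in the number of normal nodes at the two extremes combined. For binary states that number is constant. The argument above does not depend on where a departing node lands, so it needs no separate binary case.

## V. Asynchronous Network

### A. Randomized Updates without Delays

**Theorem 2.** Theorem 1 remains true for randomized updates, still without delays and with open-loop malicious nodes.

*Proof.* The necessity argument works for any schedule. The sufficiency argument uses only downward or upward steps, in which all normal nodes update by definition. ∎

### B. Updates with Delays

From here on, the adversaries need not be open-loop.

**Theorem 3.** Consider any of the three schedules, delays at most $\tau$, and $f$-total or $f$-local malicious nodes. For resilient quantized consensus, (M) is necessary and (B) is sufficient. In particular, $(f+1)$-strict robustness with $l$ hops is sufficient.

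*Proof.* (Necessity) Zero delays are allowed, so the construction for Theorem 1 applies.

(Sufficiency) Let $h=\tau+\bar k$, where $\bar k=1$ for synchronous or randomized updates. We apply Lemma 3 with $T=nh+\tau$. Let $\alpha=\underline x[k_0]<\beta=\overline x[k_0]$, and put
$$Z[k]=\mathcal A\cup\{i\in\mathcal N:x_i[k]=\beta\}.$$
The set $Z[k_0]$ shares no normal node with its analogue for $\alpha$. By (B) and symmetry, assume that $Z[k_0]$ contains no closed set.

Suppose the next $T$ steps are downward. By (1), $Z[k]$ can only shrink during them, so it is never closed. Let $k$ be one of $k_0,k_0+h,\dots,k_0+(n-1)h$. If $Z[k]$ has a normal node, it has one, say $i$, whose entry paths are not $f$-coverable. These paths consist of normal nodes, and their sources stay below $\beta$ from time $k$. So they deliver values below $\beta$ from time $k+\tau$. Node $i$ updates at some time in $[k+\tau,k+h-1]$, and Lemma 2 gives $i\notin Z[k+h]$.

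Hence no normal node holds $\beta$ at time $k_0+nh$. After $\tau$ more steps, $\overline x[k_0+T]<\beta$. The last claim follows from Lemma 1(b). ∎

### C. The Byzantine Model

**Theorem 4.** Consider any of the three schedules, delays at most $\tau$, and $f$-total or $f$-local Byzantine nodes. Resilient quantized consensus is achieved if and only if (B) holds. In particular, it is achieved if $\mathcal G$ is $(f+1)$-strictly robust with $l$ hops.

*Proof.* (Necessity) Let $W_0,W_1$ be closed sets with no common normal node. Use zero delays and the initial values from Theorem 1. Each adversary puts $1$ in all messages to its out-neighbors in $W_1$, and $0$ in all other messages.

Suppose the normal nodes of $W_c$ currently hold $c$, for $c=0,1$, and a path delivers $1-c$ to a normal $i\in W_c$. Take the node after the last adversary on the path, or the source if there is no adversary. This normal node received or holds $1-c$, so it lies outside $W_c$. The path therefore ends with an entry path of $W_c$. As before, $i$ keeps $c$ forever.

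(Sufficiency) The sufficiency proof of Theorem 3 never uses that an adversary sends its neighbors equal values. ∎

## VI. Examples

The examples show that the departures from [1] are unavoidable. All use the $f$-total model.

### A. A Malicious Node with State Feedback

**Example 1** ($f=l=1$). Take the undirected line $1,2,3,4,5$ and join a hub $6$ to all five nodes.

This graph is $(2,2)$-robust. A singleton $S$ has $\mathcal X_S=S$, since all degrees are at least two. Now let $V_1,V_2$ be disjoint, each with at least two nodes. If $V_c$ contains the hub, then the hub lies in $\mathcal X_{V_c}$. Otherwise $V_c$ is a proper subset of the line, and one of its nodes has both a line neighbor and the hub outside $V_c$. Thus $|\mathcal X_{V_1}|+|\mathcal X_{V_2}|\ge2$.

Let the hub be malicious. Suppose nodes $1,\dots,b$ hold $0$ and nodes $b+1,\dots,5$ hold $1$, where $1\le b\le4$. A node can change only if two of its neighbors hold the opposite value. So when the hub sends $1$, the boundary $b$ stays or falls by one. When the hub sends $0$, it stays or rises by one.

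Start with $b[0]=2$ and $x_6[0]=0$. Let $x_6[k+1]=1$ if $b[k]\ge3$, and $x_6[k+1]=0$ otherwise. If $b[k]=4$, then $b[k-1]\ge3$, so the hub sends $1$ and $b$ cannot rise. Likewise, $b$ cannot fall from $1$. Nodes $1$ and $5$ therefore disagree forever, for every schedule and all coin outcomes.

Hence sufficiency in [1, Theorems 1 and 2], and in [2, Theorem 3.1], fails if malicious nodes may use state feedback.

### B. Consensus without Robustness

We verify (B) with the following test.

**Lemma 4.** Suppose $\mathcal G$ contains a complete subgraph $K$ on $3f+1$ nodes. Suppose the other nodes can be ordered so that, for each of them, the paths reaching it from $K$ and from earlier nodes are not $2f$-coverable. Then (B) holds in the $f$-total model.

*Proof.* Let $W$ be closed. Suppose it has no normal node of $K$, and let $v$ be its first normal node in the order. Every path to $v$ from $K$ or from an earlier node meets $\mathcal A$ or is an entry path. These paths are then $2f$-coverable, a contradiction.

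So $W$ contains a normal node of $K$, and hence omits at most $f$ nodes of $K$. Two such sets share at least $f+1$ nodes, one of which is normal. ∎

In the next two examples, no edge enters $K$ from outside.

**Example 2** ($f=1$, $l=2$). Let $K=\{1,2,3,4\}$ and add five nodes in the following order.

| Node | In-neighbors | Three independent paths |
|---|---|---|
| $p$ | $1,2,3$ | the three edges |
| $v$ | $2,u,s$ | $(2,v),\ (1,u,v),\ (p,s,v)$ |
| $u$ | $1,s,t$ | $(1,u),\ (p,s,u),\ (v,t,u)$ |
| $s$ | $p,u,t$ | $(p,s),\ (u,s),\ (v,t,s)$ |
| $t$ | $v,u,s$ | the three edges |

By Lemma 4 and Theorem 4, consensus is achieved even against a Byzantine node.

Now take $\mathcal F=\{u\}$, $V_1=K$, and $V_2=\{p,v,u,s,t\}$. Consider the paths from $K$ on which $u$ is not an intermediate node. Those ending at $v,u,s,t$ all contain $2,1,p,v$, respectively. Thus $\mathcal X_{V_1}=\emptyset$ and $\mathcal X_{V_2}=\{p\}$, so the graph is not $(2,2)$-robust with two hops. This refutes necessity in [1, Theorems 1–3].

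The last example uses the known failure of Menger's theorem for paths of bounded length [12].

**Example 3** ($f=2$, $l=4$). Let $K=\{1,\dots,7\}$. Add three nodes $g_1,g_2,g_3$ and eight relays $q,r,s,t,z,c_1,c_2,c_3$. For each $g\in\{g_1,g_2,g_3\}$, include the edges of the paths
$$(1,q,g),\qquad(1,r,s,t,g),\qquad(2,z,r,q,g),\qquad(3,c_1,c_2,c_3,g).$$
Also add edges from $4$ and $5$ to all eleven new nodes, and from each $g_j$ to every relay.

No node other than $g$ lies on all of the first three paths, so covering them takes two nodes. The fourth path and the edges from $4$ and $5$ take three more. Each relay has the five in-neighbors $4,5,g_1,g_2,g_3$. So Lemma 4 applies with the $g_j$ placed first, and Theorem 4 gives consensus.

Now delete $\mathcal F=\{4,5\}$. Let $V_1=K\setminus\mathcal F$, and let $V_2$ consist of the new nodes. No edge enters $V_1$, so $\mathcal X_{V_1}=\emptyset$. Three independent paths to a node of $V_2$ would have to leave $K$ at $1$, $2$, and $3$. Within four hops, paths leaving at $2$ and at $3$ can end together only at some $g_j$. The one leaving at $2$ is then $(2,z,r,q,g_j)$, which contains both out-neighbors of $1$ in $V_2$.

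Hence $\mathcal X_{V_2}=\emptyset$, and the graph is not $3$-strictly robust with four hops. This refutes necessity in [1, Theorem 4].

## VII. Conclusion

Convergence of the QMW-MSR algorithm follows from one lemma on trimming and a run of roundings in one direction. Against Byzantine nodes with bounded delays, consensus holds exactly when any two closed sets share a normal node. Against open-loop malicious nodes, under synchronous or randomized updates without delays, it holds exactly when any two closed sets intersect. For malicious nodes with state feedback or delays, we have shown only that (M) is necessary and (B) is sufficient.

## Appendix: Converses of Lemma 1

We use Menger's theorem in the following form. In a directed graph with a node $i$ and a set $S\not\ni i$, and with no limit on length, the largest number of independent paths from $S$ to $i$ equals the smallest number of nodes other than $i$ meeting all paths from $S$ to $i$.

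In each case below, let $\mathcal F,V_1,V_2$ violate the relevant part of Definition 3.

**Part (a), $l=1$.** The set $\mathcal A=\mathcal X_{V_1}\cup\mathcal X_{V_2}$ has at most $f$ nodes. Each $V_c$ has a normal node, and each of its normal nodes has at most $f$ in-neighbors outside $V_c$. So $V_1,V_2$ are disjoint closed sets.

**Part (a), $l\ge n-1$.** Choose $i_c\in V_c\setminus\mathcal X_{V_c}$, and consider the paths to $i_c$ with no intermediate node in $\mathcal F$. By Menger's theorem, those starting outside $V_c$ are met by a set $C_c\not\ni i_c$ of at most $f$ nodes. Let $W_c\subseteq V_c$ consist of $i_c$ and the sources of the considered paths that avoid $C_c$.

Take $\mathcal A=\mathcal F\setminus\{i_1,i_2\}$. Every in-neighbor of a normal node of $W_c$ lies in $W_c\cup C_c$. So $C_c$, which is disjoint from $W_c$, meets every entry path ending at a normal node. Thus $W_1,W_2$ are disjoint closed sets.

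**Part (b), $l\le3$ or $l\ge n-1$.** Take $\mathcal A=\mathcal F$ and $W_c=V_c\cup\mathcal F$. These sets share no normal node, so it suffices to show that they are closed. The entry paths to $i\in V_c$ are the paths of $\mathcal G-\mathcal F$ from outside $V_c$ to $i$, and no $f+1$ of them are independent. For $l\ge n-1$, Menger's theorem shows that they are $f$-coverable.

For $l\le3$, shorten each entry path: start at its last node outside $V_c$, and go directly to $i$ from the first in-neighbor of $i$ encountered. On a shortened path, an intermediate node has one hop left if it is an in-neighbor of $i$, and two otherwise. No shortened path enters a node outside $V_c$. Hence every route to $i$ in the union of the shortened paths has at most $l$ hops. Menger's theorem, applied to this union, gives at most $f$ nodes meeting all the shortened paths, and therefore all the entry paths. ∎
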